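# The Optimal Trade-off between Share Length, Leakage and Accuracy in Distributed Frequency Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secret sharing lets an organization count its users' items without a trusted server, but shares of a one-hot vector are long. The two-stage sampling of Yang et al. shortens them by giving up some accuracy and revealing a locally private hint about the item. This paper determines the best possible exchange rate. Suppose that $n$ users hold items from a domain of size $N$, each share has $b$ bits, and any all-but-one of a user's shares are $\epsilon$-locally differentially private. We show that the optimal squared error is
$$\Theta\left(\frac1n\Big(1+\frac{N\Lambda}{e^{\epsilon}\,b}\Big)\right),\qquad \Lambda=\log_2\big(2+\min(1/\epsilon,n)\big).$$
This holds when $b\ge C(\Lambda+\epsilon)$, $n$ exceeds a fixed power of $N$, and the share holders communicate little. The lower bound allows arbitrary encodings and nonlinear, interactive aggregation. It shows that uniform two-stage sampling is optimal under perfect secrecy. Adaptive two-stage sampling uses shares that are $\Theta(\log n)$ times too long when $\epsilon\ge1$, and we give a variant that removes this factor.

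## 1 Introduction

Service providers want to know how often each item occurs among their users, and users do not want to hand their items to a server. Local differential privacy meets both needs at a considerable cost in accuracy. Secret sharing keeps the accuracy, but each user sends $N$ field elements to each share holder.

Yang, Tjuawinata, Lam, Zhu and Zhao [1] proposed a mechanism between these extremes. In their two-stage sampling ($\mathtt{TSS}$), a user announces $M$ of the $N$ items and shares only those coordinates. Sets containing the true item are $e^\epsilon$ times as likely to be announced as other sets. The second stage then has squared error
$$\frac{N-M}{e^\epsilon Mn}.\tag{1}$$
Thus leakage and share length multiply: for $M\ll N$, doubling $e^\epsilon$ is as useful as doubling the shares.

It is natural to ask whether this product law is specific to $\mathtt{TSS}$ or holds for every protocol. A counting argument does not decide this. Two perfectly secret shares of $\log_2N$ bits already determine the item, so any obstacle must lie in aggregating the shares.

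In this work, we prove that the product law is unavoidable when aggregation uses little communication. We also find the cost of one shared coordinate, which is $\Theta(\Lambda)$ bits. The matching mechanism is a simple modification of $\mathtt{TSS}$, and the main contribution is the lower bound. We show that a short conversation between holders essentially sees only the additive part of the likelihood of their shares. We then bound that part by the entropy of a single share, using a random walk on the possible shares.

Section 2 fixes the model. Section 3 gives the mechanism and the lower bound, and Section 4 compares the resulting rates. Sections 5 and 6 contain the related work and the conclusion.

## 2 Preliminaries

### 2.1 Problem Definition

User $i\in[n]$ holds $x_i\in[N]$, where $N\ge2$. Let $\mathbf e_x$ be the one-hot encoding of $x$, and let $\psi=\frac1n\sum_i\mathbf e_{x_i}$. There are $m\ge2$ share holders and an aggregator, who outputs an estimate $\widehat\psi$.

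An *$(\epsilon,b,T)$-protocol* may use public randomness. For every value of that randomness, it satisfies the following conditions.

- Each user sends one message, called a share, to each holder. Shares take finitely many values. Users act independently and may use different encoders.
- Any $m-1$ shares of a user are jointly $\epsilon$-locally differentially private.
- For every user and item, the share for holder $j$ is a word of a prefix-free code with expected length at most $b_j$, and $\frac1m\sum_jb_j\le b$.
- The holders and the aggregator then run any interactive protocol with a fixed message schedule, in which each holder sends and receives at most $T$ bits in total. They may use correlated randomness that is independent of the users' items and coins.

We measure the error by
$$\mathrm{Err}=\sup_\theta\ \mathbb E\|\widehat\psi-\theta\|_2^2,$$
where the items are drawn independently from a distribution $\theta$ on $[N]$. We also treat the error $\mathbb E\|\widehat\psi-\psi\|_2^2$ on fixed data, which is the measure used in [1].

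### 2.2 Differential Privacy

**Definition 2.1.** A randomized map $\mathcal M$ on $[N]$ is *$\epsilon$-locally differentially private* ($\epsilon$-LDP) if $\Pr[\mathcal M(x)=y]\le e^\epsilon\Pr[\mathcal M(x')=y]$ for all $x,x',y$.

We write $\gamma=e^\epsilon$. The case $\epsilon=0$ is perfect secrecy, for which $\Lambda=\log_2(n+2)$. Our privacy condition concerns only the shares. The lower bound therefore also applies when the output must satisfy further privacy requirements.

### 2.3 Additive Secret Sharing

Let $q$ be the least prime above $n$. To share $z\in\mathbb F_q^M$, draw masks $s_1,\dots,s_{m-1}$ and set $s_m=z-\sum_{j<m}s_j$. Uniform masks give perfect secrecy. As Talwar [2] observed, masks concentrated near zero are cheaper to send and still give differential privacy.

## 3 Proposed Solution

The solution has two parts.

1. We modify two-stage sampling so that a shared coordinate costs $O(\Lambda)$ bits.
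2. We show that no protocol with little communication between holders improves on this by more than a constant factor.

### 3.1 Two-Stage Sampling with Short Shares

Set $\epsilon_0=\min(\epsilon,1)$ and $\gamma_1=e^{\epsilon-\epsilon_0}$. Place the items in an array with $R=\min(N,\lceil\gamma_1\rceil)$ rows and $L=\lceil N/R\rceil$ columns, leaving spare cells empty.

If $\epsilon\le1/n$, the *mask distribution* is uniform on $\mathbb F_q$. Otherwise it is the reduction modulo $q$ of the distribution $\Pr[s]\propto e^{-\epsilon_0|s|/2}$ on $\mathbb Z$.

**Algorithm 1: Two-stage sampling with short shares ($\mathtt{STSS}$)**

**Input:** the items and an integer $1\le M\le L$. **Output:** $\widehat\psi$.

1. For each user $i$, the public randomness selects an independent uniform set $C_i$ of $M$ columns.
2. *[User side]* User $i$ draws a row $y_i$, giving weight $\gamma_1$ to the row of $x_i$ and weight $1$ to every other row.
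3. The user restricts $\mathbf e_{x_i}$ to the cells $\{y_i\}\times C_i$, obtaining $z\in\{0,1\}^M$.
4. The user shares $z$ with independent mask entries from the mask distribution, and sends $(y_i,s_j)$ to holder $j$.
5. *[Holder side]* Each holder adds its shares into the indicated cells and discards the empty cells.
6. Each holder sends a uniform vector in $\mathbb F_q^N$ to the next holder in a cycle. It subtracts that vector from its total, adds the vector it received, and sends the result to the aggregator.
7. *[Aggregator side]* The aggregator adds the results, reads them as integer counts, and divides by $np_0$, where $p_0=\frac ML\cdot\frac{\gamma_1}{\gamma_1+R-1}$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $n,N,m,\epsilon$ and $b\ge C(\Lambda+\epsilon)$, some choice of $M$ makes $\mathtt{STSS}$ an $(\epsilon,b,3N\lceil\log_2q\rceil)$-protocol with*
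$$\mathrm{Err}=O\left(\frac1n\Big(1+\frac{N\Lambda}{\gamma b}\Big)\right).$$
*The estimate is unbiased, and the same error bound holds on every fixed data set.*

*Proof.*

**Privacy analysis:** The row $y_i$ is $(\epsilon-\epsilon_0)$-LDP. A coalition without holder $m$ otherwise sees only masks. The view of all holders except $j<m$ is equivalent to $y_i$, the other masks, and $z-s_j$.

Given $y_i$, changing the item changes at most two entries of $z$, each by one. A unit shift changes a mask probability by a factor of at most $e^{\epsilon_0/2}$, also after reduction modulo $q$. Hence the view is $\epsilon$-LDP.

**Complexity analysis:** If $\epsilon\le1/n$, a field element costs $O(\Lambda)$ bits. Otherwise, encode its representative $s$ of least absolute value by a prefix-free code of length $O(\log(2+|s|))$. The mean of $|s|$ is $O(1/\epsilon_0)$ for a mask and $O(m/\epsilon_0)$ for the last share.

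The row costs $O(1+\epsilon)$ bits. By Jensen's inequality, the expected length averaged over holders is at most $C_1(M\Lambda+\epsilon)$ for an absolute constant $C_1$. Take $C=2C_1$ and $M=\min(L,\lfloor b/(C\Lambda)\rfloor)$. In step 6, each holder sends or receives three vectors.

**Utility analysis:** Each user is counted independently with probability $p_0$, and no count reaches $q$. The estimate is therefore unbiased, with error $(1-p_0)/(np_0)$ on fixed data. It follows that $\mathrm{Err}\le1/(np_0)$. Since $R-1\le\gamma_1$, we have $p_0\ge M/(2L)$. Finally, $L\le1+eN/\gamma$ gives $L/M=O(1+N\Lambda/(\gamma b))$. ∎

**Remark.** The first sampling stage of [1], with rate $p$, can be added in front. This replaces $p_0$ by $pp_0$. If the sets $C_i$ are withheld from the aggregator, it sees a uniform sharing of a Bernoulli-sampled histogram, just as in the mechanism $\mathtt{DPDS}$ of [1].

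### 3.2 Lower Bound for Arbitrary Protocols

**Theorem 3.2.** *For every $\eta\in(0,\frac12)$ there is $c_\eta>0$ with the following property. If $b,T\ge1$ and $N^{13}T\le n^{1/2-\eta}$, then every $(\epsilon,b,T)$-protocol has*
$$\mathrm{Err}\ge\frac{c_\eta}{n}\Big(1+\frac{N\Lambda}{\gamma(b+\Lambda)}\Big).$$

Choose a holder $j$ with $b_j\le b$ and call it Alice. Merge the other holders and the aggregator into Bob. Fix the public randomness and all randomness used in aggregation. The prior on $\theta$ used below will not depend on these choices.

Consider one user. Let $U$ be Alice's share and $W$ the tuple of Bob's shares. Each of $U$ and $W$ is $\epsilon$-LDP. Let $\mu$ be their joint law for a uniform item, and let $\pi$ be the law of $U$ under $\mu$. The entropy of $\pi$ is at most $b$ bits.

Let $\ell_x$ be the density of $(U,W)$ on item $x$ with respect to $\mu$. Writing $\operatorname{avg}_x$ for $\frac1N\sum_x$, we have
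$$0\le\ell_x\le N,\qquad\operatorname{avg}_x\ell_x=1.$$
Unless stated otherwise, expectations, inner products and norms refer to $\mu$, and functions are defined on its support.

#### 3.2.1 Decomposition of the Shares

We give Bob a label $c(U)$, so that he holds $V=(W,c(U))$. A protocol is free to ignore this label.

Let $E_U$ and $E_V$ denote conditional expectation given $U$ and given $V$. On functions of $U$, the operator $A=E_UE_V$ is a self-adjoint, positive semidefinite Markov operator. Its chain preserves the label, and
$$\|(I-E_V)f\|^2=\langle f,(I-A)f\rangle.\tag2$$
For a value $v=(w,c)$ of $V$, put $\rho(v)=\Pr[c(U)=c\mid W=w]$.

**Lemma 3.1.** *Let $0<\kappa\le1$, $\zeta=\kappa/(4b)$ and $\lambda=\zeta^2/2$. The labels can be chosen so that*

*(a) $\mathbb E(1-\rho)\le\kappa$;*

*(b) $\pi(u)\ge2^{-1/\zeta}$ unless $u$ is alone in its label class;*

*(c) $\langle f,(I-A)f\rangle\ge\lambda\|f-\mathbb E[f\mid c(U)]\|^2$ for every function $f$ of $U$.*

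*Proof.* Let $U'$ be a conditionally independent copy of $U$ given $W$. Then $\mathbb E(1-\rho)=\Pr[c(U)\ne c(U')]$.

Make each $u$ with $\pi(u)<2^{-1/\zeta}$ a singleton class. By Markov's inequality for $\log_2(1/\pi(U))$, these values have mass at most $b\zeta=\kappa/4$. They contribute at most $\kappa/2$ to the disagreement probability.

Start with the remaining values in one class. Repeatedly split a class into parts $S,S'$ whenever
$$\Pr[U\in S,\ U'\in S']<\zeta\min(\pi(S),\pi(S')).$$
A split raises the disagreement probability by at most $2\zeta$ times this minimum. It raises the entropy of $c(U)$ by at least twice the minimum, since binary entropy satisfies $H_2(t)\ge2\min(t,1-t)$. That entropy never exceeds $b$, so the splits contribute at most $\zeta b=\kappa/4$. This proves (a) and (b).

For $u,u'$ in a final class $\mathcal C$,
$$\pi(u)A(u,u')=\sum_{w:\,\mu(\mathcal C,w)>0}\frac{\mu(u,w)\mu(u',w)}{\mu(\mathcal C,w)}\ge\Pr[U=u,\ U'=u'].$$
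The chain on $\mathcal C$ therefore has conductance at least $\zeta$. Cheeger's inequality [3] states that a reversible chain with conductance at least $\zeta$ has spectral gap at least $\zeta^2/2$. This proves (c). ∎

Call a function *additive* if it has the form $f(U)+g(V)$. Let $\Pi$ be the orthogonal projection onto additive functions, and put $B=13\zeta^{-3}$.

**Lemma 3.2.** *For a real function $s$, let $d=E_U(I-E_V)s$. Then*
$$\|\Pi s\|^2=\|E_Vs\|^2+\sum_{j\ge0}\langle d,A^jd\rangle.$$
*If $|s|\le1$, then $|\Pi s|\le B$ and $|s-\Pi s|\le B$.*

*Proof.* The function $d$ is orthogonal to functions of the label, because these are functions of both $U$ and $V$. By Lemma 3.1(c), the series $\varphi=\sum_jA^jd$ converges and solves $(I-A)\varphi=d$.

The additive functions are the orthogonal sum of the functions of $V$ and the functions $(I-E_V)f(U)$. By (2), $(I-A)\varphi=d$ is the normal equation for projecting $s$ onto the second space. Thus $\Pi s=E_Vs+(I-E_V)\varphi$, which gives the formula.

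If $|s|\le1$, then $|d|\le2$, and $A^jd$ vanishes on singleton classes. Parts (b) and (c) give
$$|A^jd|\le2\min\big(1,\,(1-\lambda)^j2^{1/(2\zeta)}\big).$$
Hence $|\varphi|\le2(\lceil1/(\zeta\lambda)\rceil+1/\lambda)\le6\zeta^{-3}$, using $\zeta\le1/4$. Both bounds follow. ∎

#### 3.2.2 Additive Information and Entropy

The next lemma produces both the factor $\gamma$ and the factor $\Lambda$.

**Lemma 3.3.** *Let $K\ge8$ be an integer with $K\min(\epsilon,1)\le8$. Then, with an absolute implied constant,*
$$\operatorname{avg}_x\|\Pi\ell_x\|^2=O\Big(\gamma+\frac{\gamma b}{\ln K}+N^2K\kappa\ln\frac e\lambda\Big).$$

*Proof.* **Step 1: The effect of the labels.** Put
$$\alpha_x=E_U\ell_x,\qquad\beta_x=\mathbb E[\ell_x\mid W],\qquad\beta_x^*=E_V\ell_x.$$
Privacy gives $\alpha_x,\beta_x\in[1/\gamma,\gamma]$. We can write $\beta_x=\rho\beta_x^*+(1-\rho)\beta_x^\circ$, where $\beta^\circ_x$ is the conditional mean of $\ell_x$ given the same $W$ and a different label. (Set $\beta^\circ_x=\beta^*_x$ if $\rho=1$.) All these conditional means lie in $[0,N]$ and average to $1$ over $x$.

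The event $G=\{\rho\ge1/2\}$ is determined by $V$, and $\Pr[G^c]\le2\kappa$. Set $\tilde\ell_x=\ell_x1_G$. Then
$$E_U\tilde\ell_x\le2\gamma,\qquad E_V\tilde\ell_x\le2\gamma,\qquad\operatorname{avg}_x\|\ell_x-\tilde\ell_x\|^2\le2N\kappa.\tag3$$
Define
$$d_x=E_U(I-E_V)\tilde\ell_x,\qquad J_j=\operatorname{avg}_x\langle d_x,A^jd_x\rangle.$$
The $J_j$ are nonnegative and nonincreasing. By (3) and Lemma 3.2,
$$\operatorname{avg}_x\|\Pi\ell_x\|^2\le4N\kappa+4\gamma+2\sum_jJ_j.\tag4$$

Split $d_x=d_x'+d_x''$, where $d_x'=\alpha_x-E_U\beta_x$ and $d_x''=E_U\xi_x$ with
$$\xi_x=1_G(\beta_x-\beta_x^*)-1_{G^c}(\ell_x-\beta_x).$$
We have $|d'_x|\le\gamma-1/\gamma\le2\gamma\min(\epsilon,1)$. Also $|\xi_x|\le N$, and $\operatorname{avg}_x|\xi_x|\le4(1-\rho)$ both on and off $G$. Therefore
$$K\|d_x'\|_\infty\le16\gamma,\qquad\operatorname{avg}_x\|d_x''\|^2\le4N\kappa.\tag5$$
Since $\mathbb E|d_x'|\le2$, this yields
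$$\sum_{j<K}J_j\le KJ_0\le64\gamma+8NK\kappa.\tag6$$

**Step 2: The entropy budget.** Fix $k\ge0$, and obtain $Y$ by running the chain $A$ for $k$ steps from $U$. Let $P_u$ and $P_v$ be the laws of $Y$ given $U=u$ and given $V=v$. Define
$$h(u,v)^2=\sum_y\Big(\sqrt{P_u(y)}-\sqrt{P_v(y)}\Big)^2,\qquad\Delta_k=\mathbb Eh^2.$$
Let $\mathcal I_k$ be the mutual information $\mathcal I(U;Y)$ in nats. Since $h^2\le\mathrm{KL}(P_u\|P_v)$, we have $\Delta_k\le\mathcal I(U;Y)-\mathcal I(V;Y)$.

Resampling $U$ given $V$ produces a state that is $k+1$ steps from $Y$. Data processing therefore gives $\mathcal I(V;Y)\ge\mathcal I_{k+1}$. Telescoping,
$$\sum_k\Delta_k\le\mathcal I_0\le b.\tag7$$

**Step 3: A pointwise inequality.** For a real function $f$ of $U$, let $m_u,m_v$ be its means and $\sigma_u,\sigma_v$ its standard deviations under $P_u,P_v$. Then $g=(I-E_V)A^kf$ satisfies $g(u,v)=m_u-m_v$.

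Since $\sum_y P_u(f-m_u)=0$, Cauchy–Schwarz gives
$$\Big|\sum_y\sqrt{P_uP_v}\,(f-m_u)\Big|=\Big|\sum_y\sqrt{P_u}\big(\sqrt{P_v}-\sqrt{P_u}\big)(f-m_u)\Big|\le h\sigma_u.$$
The same holds with $u$ and $v$ exchanged. Subtracting the two sums and using $\sum_y\sqrt{P_uP_v}=1-h^2/2$, we obtain
$$|g|\le h(\sigma_U+\sigma_V)+\tfrac12h^2|g|.\tag8$$

Put $t=2k+1$. We have $\mathbb E\sigma_U^2=\langle f,(I-A^{2k})f\rangle$ and $\mathbb E\sigma_V^2=\langle f,(I-A^{2k+1})f\rangle$. Both are at most $t\langle f,(I-A)f\rangle$.

**Step 4: One time scale.** Apply Step 3 to
$$f_x=\sum_{j=k}^{k+tK-1}A^jd_x,$$
and call the resulting function $g_x$. Then
$$S_k:=\operatorname{avg}_x\langle\tilde\ell_x,g_x\rangle=\operatorname{avg}_x\langle d_x,A^kf_x\rangle=\sum_{j=2k}^{2k+tK-1}J_j.$$
Moreover, $(I-A)f_x=A^kd_x-A^{k+tK}d_x$. As $A$ is positive semidefinite, $\operatorname{avg}_x\langle f_x,(I-A)f_x\rangle\le S_k$.

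Split $g_x=g_x'+g_x''$ according to $d_x=d_x'+d_x''$. By (5), $|g_x'|\le32\gamma t$. Every eigenvalue $a$ of $A$ is either $1$ or lies in $[0,1-\lambda]$, so
$$(1-a)\,a^{2k}\Big(\sum_{j=k}^{k+tK-1}a^j\Big)^2\le tK(1-\lambda)^k.$$
With (2) and (5), this gives $\operatorname{avg}_x\|g_x''\|^2\le4NK\kappa t(1-\lambda)^k$.

Because $h\le2$, inequality (8) implies
$$|g_x|\le h(\sigma_U+\sigma_V)+16\gamma th^2+h|g_x''|.$$
Multiply by $\tilde\ell_x$, take expectations, and average over $x$. Under this weighting:

- $h^2$ integrates to at most $\Delta_k$, because $h$ does not depend on $x$ and $\operatorname{avg}_x\tilde\ell_x\le1$;
- $\sigma_U^2$ and $\sigma_V^2$ each integrate to at most $2\gamma tS_k$, by (3);
- $(g_x'')^2$ integrates to at most $4N^2K\kappa t(1-\lambda)^k$, because $\tilde\ell_x\le N$.

Cauchy–Schwarz now yields
$$S_k\le2\sqrt{2\gamma tS_k\Delta_k}+16\gamma t\Delta_k+2\sqrt{t\Delta_k\,N^2K\kappa(1-\lambda)^k}.$$
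The first term is at most $S_k/2+4\gamma t\Delta_k$. The last is at most $t\Delta_k+N^2K\kappa(1-\lambda)^k$. Rearranging, dividing by $t$, and summing over $k$ with (7),
$$\sum_k\frac{S_k}{2k+1}\le42\gamma b+2N^2K\kappa\ln\frac e\lambda.\tag9$$

**Step 5: Counting the scales.** The coefficient of $J_j$ on the left of (9) is the sum of $1/t$ over odd $t$ with $\frac{j+2}{K+1}\le t\le j+1$. For $j\ge K$, the first such $t$ is at most $3\frac{j+2}{K+1}$. Comparison with an integral shows that the coefficient is at least
$$\tfrac12\ln\tfrac{K+1}3\ge\tfrac14\ln K.$$
Hence $\sum_{j\ge K}J_j$ is at most $4/\ln K$ times the right side of (9). Together with (4) and (6), this proves the lemma. ∎

#### 3.2.3 What a Short Conversation Can See

Apply the construction to every user with the same $\kappa$, and mark the objects of user $i$ with a subscript. Put $r=\sqrt\lambda/(4B)=\Theta(\zeta^4)$.

**Lemma 3.4.** *Let $s_i$ be real functions with $|s_i|\le1$ and $\mathbb E_{\mu_i}s_i=0$, and let $0<\tau\le r/4$. Suppose that Alice, holding $(U_i)$, and Bob, holding $(V_i)$, deterministically exchange at most $T$ bits, after which Bob accepts or rejects. Then the acceptance probabilities under*
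$$\bigotimes_i(1+\tau s_i)\mu_i\qquad\text{and}\qquad\bigotimes_i(1+\tau\Pi_is_i)\mu_i$$
*differ by at most $5(T+1)\tau/r$.*

*Proof.* For one user, put $\nu=(1+\tau\Pi s)\mu$ and $D=(s-\Pi s)\mu$. Constants are additive, so $\mathbb E\,\Pi s=0$. By Lemma 3.2, $\nu$ is a probability measure with $\nu\ge\mu/2$, and $|D|\le B\mu$. The signed measure $D$ annihilates additive functions.

Let $f(U)$ and $g(V)$ be complex functions, and put $f_0=\mathbb E[f\mid c(U)]$. The difference between $f\bar g$ and $(f-f_0)(\bar g-\bar f)$ is additive. By (2) and Lemma 3.1(c), $\|f-g\|^2\ge\|(I-E_V)f\|^2\ge\lambda\|f-f_0\|^2$. Hence
$$\Big|\int f\bar g\,dD\Big|\le B\|f-f_0\|\,\|f-g\|\le\frac B{\sqrt\lambda}\|f-g\|^2.$$
On the other hand,
$$\operatorname{Re}\int f\bar g\,d\nu\le\tfrac12\big(\|f\|_\nu^2+\|g\|_\nu^2\big)-\tfrac14\|f-g\|^2.$$
For complex $|z|\le r$, the negative term absorbs the contribution of $zD$. Rescaling $f$ and $g$ and rotating the phase of $f$ gives
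$$\Big|\int f\bar g\,d(\nu+zD)\Big|\le\|f\|_\nu\|g\|_\nu.$$

A tensor product of Hilbert space contractions is a contraction. Thus $\bigotimes_i(\nu_i+zD_i)$ assigns a value of modulus at most $1$ to every rectangle, that is, to every product of a set of Alice's inputs and a set of Bob's inputs.

The acceptance set is a disjoint union of at most $2^T$ rectangles, one per transcript. Let $F(z)$ be its measure under $\bigotimes_i(\nu_i+rzD_i)$. Then $F$ is a polynomial with $|F|\le2^T$ on the unit disk. Also $0\le F\le1$ on $[-1,1]$, where each factor is a probability measure.

Let $F_T$ be the Taylor polynomial of $F$ of degree $T$. Cauchy's estimates give $|F-F_T|\le1$ for $|z|\le\frac12$, and then $|(F-F_T)'|\le4$ for $|z|\le\frac14$. In particular, $|F_T|\le2$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials gives
$$|F_T'(z)|\le\frac{2T}{\sqrt{1/4-z^2}}\le5T\qquad\text{on }[-\tfrac14,\tfrac14].$$
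The two acceptance probabilities are $F(\tau/r)$ and $F(0)$, so the claim follows. ∎

#### 3.2.4 Proof of Theorem 3.2

Even with direct access to the items, $\mathrm{Err}=\Omega(1/n)$, as for estimating the bias of a coin. This gives the first term. It also settles the case $b>N\Lambda$ and the case of $n$ bounded in terms of $\eta$. Assume from now on that $b\le N\Lambda$ and that $n$ is large.

Choose
$$K=8\big\lfloor\max\big(1,\min(1/\epsilon,\,n^{\eta/10})\big)\big\rfloor,\qquad\kappa=N^{-2}n^{-\eta/5}.$$
Then $\ln K=\Omega_\eta(\Lambda)$ and $N^2K\kappa\ln(e/\lambda)=O(n^{-\eta/10}\log n)$. By Lemma 3.3, there is $C_\eta\ge1$ such that every user satisfies
$$\operatorname{avg}_x\|\Pi_i\ell_{i,x}\|^2\le\Gamma:=C_\eta\gamma(1+b/\Lambda).$$
Set $\tau=N/\sqrt{96n\Gamma}$. Since $1/\zeta\le4N^3\Lambda n^{\eta/5}$,
$$5(T+1)\tau/r=O\big(TN^{13}n^{4\eta/5-1/2}\log^4n\big)=O(n^{-\eta/5}\log^4n).$$
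For large $n$ this is at most $1/8$, which also ensures $\tau\le r/4$.

Draw $a$ uniformly from $\{\pm1\}^{\lfloor N/2\rfloor}$, and define
$$\theta_a(2j-1)=\frac{1+\tau a_j}N,\qquad\theta_a(2j)=\frac{1-\tau a_j}N.$$
An unpaired item gets mass $1/N$. Under $\theta_a$, the shares of user $i$ have law $(1+\tau s_{i,a})\mu_i$, where
$$s_{i,a}=\frac1N\sum_ja_j(\ell_{i,2j-1}-\ell_{i,2j}),\qquad|s_{i,a}|\le1,\qquad \mathbb E_{\mu_i}s_{i,a}=0.$$

Let $Q_a=\bigotimes_i(1+\tau\Pi_is_{i,a})\mu_i$, and let $a^j$ be $a$ with its $j$-th sign reversed. Each factor of $Q_{a^j}$ is at least $\mu_i/2$. Bounding relative entropy by $\chi^2$ divergence in each factor gives
$$\mathrm{KL}(Q_a\|Q_{a^j})\le\frac{16\tau^2}{N^2}\sum_i\big(\|\Pi_i\ell_{i,2j-1}\|^2+\|\Pi_i\ell_{i,2j}\|^2\big).$$
As $\lfloor N/2\rfloor\ge N/3$, the average over $j$ is at most $48n\tau^2\Gamma/N^2=\frac12$. By Pinsker's inequality, the average total variation distance between $Q_a$ and $Q_{a^j}$ is at most $\frac12$.

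Let Bob guess $a_j$ by the sign of $\widehat\psi_{2j-1}-\widehat\psi_{2j}$, breaking ties towards $+1$. Under $Q_a$, he errs with probability at least $\frac14$ on average over $a$ and $j$. By Lemma 3.4, under the true law he errs with average probability at least $\frac18$.

Each wrong guess contributes at least $2\tau^2/N^2$ to $\|\widehat\psi-\theta_a\|_2^2$. Therefore
$$\mathbb E\|\widehat\psi-\theta_a\|_2^2\ge\frac N3\cdot\frac18\cdot\frac{2\tau^2}{N^2}=\frac N{1152\,n\Gamma}.$$
Averaging over the randomness fixed earlier completes the proof. ∎

*Discussion.* We have $\mathbb E\|\widehat\psi-\theta\|_2^2\le2\,\mathbb E\|\widehat\psi-\psi\|_2^2+2/n$. So the lower bound also holds for the worst fixed data set whenever $b+\Lambda$ is at most a small constant multiple of $N\Lambda/\gamma$.

Some restriction on $T$ is necessary. With $T=n\lceil\log_2N\rceil$, the holders can forward perfectly secret shares of the indices $x_i$. Some restriction on $N$ is also necessary, because sparse recovery applies when $n\ll N$ [4]. We do not claim that the exponents $13$ and $1/2$ are optimal.

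## 4 Performance Comparison

Theorems 3.1 and 3.2 match up to a factor depending only on $\eta$ whenever
$$b\ge C(\Lambda+\epsilon)\qquad\text{and}\qquad3N\lceil\log_2q\rceil\le T\le n^{1/2-\eta}/N^{13}.$$

Table 1 compares the rates analytically. We run $\mathtt{TSS}$ with full participation and one fixed committee of holders, who receive the announced set. Its shares then have $\Theta(M\log n)$ bits, and its row follows from (1) for $b$ above a constant multiple of $\log n$.

**Table 1.** Order of $n\cdot\mathrm{Err}$.

| | $\epsilon=0$ | $1/n\le\epsilon\le1$ | $\epsilon\ge1$ |
|---|---|---|---|
| One server, optimal LDP [5] | $n$ | $\min(n,N/\epsilon^2)$ | $1+\frac N{e^\epsilon}$ |
| $\mathtt{TSS}$ [1] | $1+\frac{N\log n}b$ | $1+\frac{N\log n}b$ | $1+\frac{N\log n}{e^\epsilon b}$ |
| $\mathtt{STSS}$ and the lower bound | $1+\frac{N\log n}b$ | $1+\frac{N\log(2/\epsilon)}b$ | $1+\frac N{e^\epsilon b}$ |

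Under perfect secrecy, uniform two-stage sampling is optimal. In particular, its cost of $\log n$ bits per coordinate cannot be avoided by changing the field or abandoning linear sharing.

For $\epsilon\ge1$, a second non-colluding holder divides the local-privacy term $N/e^\epsilon$ by $\Theta(b)$. Further holders give no further gain if all but one may collude.

## 5 Related Work

**Frequency estimation with local differential privacy.** Ye and Barg [5] determined the single-server rate. Chen, Kairouz and Özgür [6] determined it under a joint communication constraint. There, more than $O(1+\epsilon)$ bits per user bring no gain in order, whereas here bits and leakage multiply.

**Combination of secret sharing and differential privacy.** The closest works are [1], which supplies the hint and the coordinate sampling, and Talwar [2], which supplies differentially private masks. Algorithm 1 combines these ideas. Chen, Özgür, Cormode and Bharadwaj [4] prove communication lower bounds for secure frequency estimation with $n\ll N$. Their model requires that the server learn nothing beyond the sum, so it does not cover leaky shares.

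**Distributed point functions.** Short exact sharings of one-hot vectors exist under computational assumptions [7] or with an honest majority [8]. Our lower bound concerns neither setting. For exact additive reconstruction by two servers, lower bounds on key length follow from those for two-query locally decodable codes [9], [10]. Their dependence on smoothness is the nearest precursor of our factor $e^{-\epsilon}$. Theorem 3.2 allows statistical error and joint nonlinear processing of all users' shares, and it identifies the factor $\Lambda$.

**Proof techniques.** Lemma 3.1 is an entropy version of standard expander decomposition [11]. Bounding gradients by the entropy increments of a random walk follows Benjamini, Duminil-Copin, Kozma and Yadin [12]. To our recollection, Gurel-Gurevich, Nachmias and Sachdeva used a related entropy dissipation argument for the localization of electrical flows. The special role of additive statistics under low communication goes back to Amari [13]. Approximating an acceptance probability by a low-degree polynomial is in the spirit of Razborov [14].

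## 6 Conclusion

We determined, up to constant factors, how share length and leakage trade against accuracy in secret-shared frequency estimation with many users and little communication between holders. The product law seen in two-stage sampling holds for every such protocol, and a shared coordinate costs $\Theta(\Lambda)$ bits. It remains open whether the lower bound extends to $n$ nearly linear in $N$, and to communication between $\sqrt n$ and $n$ bits.
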